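# Bounded-depth universality of affine coupling flows over parametric diffeomorphisms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lyu et al. showed that affine coupling flows approximate diffeomorphisms in the $C^k$-norm when the input is padded with a zero and the depth may grow with the target. We remove both conditions. For $d\ge3$, flows on $\mathbb R^d$ with $O((k+1)d^3)$ affine coupling layers are $C^k$-universal for all orientation-preserving diffeomorphisms. The depth is independent of the target, the compact set and the accuracy. With $m$ additional parameters, $O((k+1)d^2(m+d))$ layers suffice. Linear growth in $k$ is necessary. For $d=2$, padding is still unnecessary and the depth is still independent of the accuracy, but it must depend on the target. The main step is a structure theorem: for $d\ge3$, every smooth orientation-preserving diffeomorphism of $\mathbb R^d$ equals, on any compact set, a composition of $O(d^3)$ maps that each change one coordinate.

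## 1 Introduction

Invertible neural networks (INNs) are useful when a model must come with a cheap inverse and a cheap Jacobian determinant. The affine coupling layer [2] provides both, because it only rescales and shifts some coordinates by functions of the others. This makes each layer very rigid, and it is natural to ask which maps a stack of such layers can express.

Teshima et al. [3] proved that these stacks approximate diffeomorphisms in $L^p$. Lyu et al. [1] obtained approximation of derivatives as well, and treated diffeomorphisms that depend on parameters. They factor the target into single-coordinate transforms and implement each factor with the help of an extra coordinate initialized to zero.

Two questions remain. First, is the extra coordinate needed? After padding and projecting, the model is no longer exactly invertible on the data space, and it loses its tractable determinant. Lyu et al. record a conjecture, which they attribute to [3], that even uniform approximation fails without padding. Second, how deep must the network be? The number of factors in [1] is estimated by the length of a path from the identity to the target, so that construction gives no single universal depth.

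This paper answers both questions.

- **Structure.** For $d\ge3$, we factor diffeomorphisms into a number of single-coordinate transforms that depends only on the dimensions (Theorems 3.1 and 3.4).
- **Universality.** For $d\ge2$, we approximate any single-coordinate transform in $C^k$ by $32k+17$ affine coupling layers without padding (Theorem 3.2). This refutes the conjecture above and gives a universal depth for $d\ge3$ (Theorems 3.3 and 3.5).
- **Sharpness.** We show that the depth must grow linearly in $k$, and that no universal depth exists for $d=2$ (Theorems 4.1 and 4.2).

## 2 Preliminary

Throughout, $d\ge2$ and $k,m\ge0$ are integers. Smooth means $C^\infty$. The constants in $O(\cdot)$ are absolute.

### 2.1 Diffeomorphism groups

**Parametric diffeomorphisms.** A map on $\mathbb R^{m+d}$ is *parametric* if it has the form $F(y,x)=(y,f_y(x))$ with $y\in\mathbb R^m$ and $x\in\mathbb R^d$. The non-parametric case is $m=0$. We write $\mathrm{Diff}_+^{k,m,d}$ for the group of parametric diffeomorphisms of class $C^{\max(k,1)}$ with $\det Df_y>0$, and $\mathrm{Diff}_+^{\infty,m,d}$ for the smooth ones.

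We write $\mathrm{Diff}_{c,0}^{m,d}$ for the maps joined to the identity by a smooth isotopy of parametric diffeomorphisms, all supported in one compact set.

**Single-coordinate transforms.** A *single-coordinate transform in direction $i$* is a smooth diffeomorphism of $\mathbb R^{m+d}$ that changes only $x_i$ and is increasing in $x_i$. The new value of $x_i$ may depend on all variables.

### 2.2 INNs based on affine coupling flows

Let $\mathcal H\subseteq C^k(\mathbb R^{m+d-1})$ be dense for $C^k$-convergence on compact sets. A *layer* changes one coordinate by
$$x_i\longmapsto x_i\exp(\sigma)+t,$$
where $\sigma,t\in\mathcal H$ are functions of $y$ and of the $x_j$ with $j\ne i$. Up to a permutation of the coordinates of $x$, these are the single-coordinate affine coupling flows of [1, 3].

Let $\mathcal N_L$ be the set of compositions of at most $L$ layers. Its elements preserve orientation. Orientation-reversing targets require one additional reflection.

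### 2.3 Universality at a fixed depth

Let $\overline{\mathcal N}_L$ be the closure of $\mathcal N_L$ for $C^k$-convergence on compact sets. Thus $F\in\overline{\mathcal N}_L$ means that for every compact $K$ and every $\epsilon>0$, some $G\in\mathcal N_L$ satisfies $\|F-G\|_{C^k(K)}<\epsilon$. We call $\mathcal N_L$ *$C^k$-universal* for a class of maps if $\overline{\mathcal N}_L$ contains that class.

Composition is continuous in this topology. Hence $\overline{\mathcal N}_L$ does not depend on $\mathcal H$, and
$$\overline{\mathcal N}_L\circ\overline{\mathcal N}_{L'}\subseteq\overline{\mathcal N}_{L+L'}.\tag{1}$$
In constructions we may therefore use arbitrary smooth $\sigma$ and $t$.

### 2.4 Related works

**Universality for maps.** The reduction to single-coordinate transforms is due to Teshima et al. [3]. It was extended to derivatives by Lyu et al. [1] and Ishikawa et al. [4]. Hwang [5] approximated diffeomorphisms uniformly at width $d$ by combining affine couplings with leaky-ReLU activations. These results do not bound the depth uniformly.

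Andersén and Lempert [8] proved that overshears, the holomorphic counterparts of our layers, generate a dense subgroup of the automorphism group of $\mathbb C^d$. This is the closest precedent for density without padding. Their method splits vector fields, and the number of factors grows with the accuracy.

**Universality for distributions.** Koehler, Mehta and Risteski [6] showed that three unpadded coupling layers are universal in Wasserstein distance. They also showed that boundedly many layers represent any linear map of positive determinant. Draxler et al. [7] proved distributional universality with well-conditioned layers. Approximating a distribution does not approximate a prescribed transport map.

**Factorization.** Compositions of single-coordinate homeomorphisms of the plane were studied by Eggleston [9], following a question of Ulam. Vaserstein [10] bounded the number of elementary factors of a null-homotopic matrix-valued function. Theorem 3.1 is a nonlinear statement of the same kind. Abdelgalil and Georgiou [11] factor diffeomorphisms into optimal transport maps, with a uniform bound near the identity.

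**Borrowed techniques.** Our proofs use displacement and commutator arguments in the style of Burago, Ivanov and Polterovich [12], and the coloured cubes of Kolmogorov and Ostrand [13]. They also use Alexander's idea of winding a curve around an axis [14], and an induction on triangular factors as in Dennis and Vaserstein [15]. Lemma B.1 adapts the three-step constructions of [1, 6]; the use of a small scaling factor there follows [6]. The lower bounds rest on the classical counting of Taylor coefficients and on winding numbers of pairs of points, as in [16].

## 3 Main results

This section states the results and outlines the arguments. Complete proofs are in the appendices, where all $m\ge0$ are treated together.

### 3.1 Non-parametric cases

Here $m=0$. We begin with the structure theorem.

**Theorem 3.1.** *Let $d\ge3$.*

*(a) Every smooth orientation-preserving diffeomorphism of $\mathbb R^d$ coincides, on any given compact set, with a composition of $O(d^3)$ single-coordinate transforms.*

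*(b) Every element of $\mathrm{Diff}_{c,0}^{0,d}$ is, on all of $\mathbb R^d$, a composition of $O(d^3)$ compactly supported single-coordinate transforms.*

*Outline of proof.* There are three steps.

1. On a compact set, a compactly supported $f$ equals its commutator with a long push along the $x_d$-axis. This push is a product of $d$ pushes, each supported in disjoint narrow tubes. So it is enough to reproduce $f$ on such tubes.
2. Shrinking the tubes towards their central segments moves points only over distances at which $f$ is almost affine. All these motions can be performed in parallel. So it is enough to reproduce $f$ near finitely many segments (Proposition A.6).
3. For $d\ge3$, any finite system of framed arcs can be straightened with $O(d)$ single-coordinate transforms, however long or tangled it is (Lemma A.9).

See Appendix A for the details.

**Remark.** Part (b) needs the isotopy assumption, although the generation theorem of [1] is stated without it. Every compactly supported single-coordinate transform is isotopic to the identity by linear interpolation. Milnor's work [18] gives compactly supported diffeomorphisms of $\mathbb R^6$ that are not. This has no effect on part (a) or on approximation on compact sets.

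We next approximate each factor without leaving $\mathbb R^d$.

**Theorem 3.2.** *For $d\ge2$, every single-coordinate transform belongs to $\overline{\mathcal N}_{32k+17}$. This also holds for every $m\ge0$.*

*Outline of proof.* If the transform does not depend on some other coordinate $z$, we can compress $z$, use it as workspace and restore it. This takes three layers. The dependence on $z$ is then matched to order $k$ on short intervals, with all intervals of the same parity treated at once. See Appendix B.

Together, these theorems give the main result.

**Theorem 3.3.** *Let $k\ge0$.*

*(a) For $d\ge3$, there is $L=O((k+1)d^3)$ such that $\mathcal N_L$ is $C^k$-universal for $\mathrm{Diff}_+^{k,0,d}$.*

*(b) For $d=2$, given $f\in\mathrm{Diff}_+^{k,0,2}$ and a compact set $K$, there is $s=s(f,K)$ such that $f$ is a $C^k(K)$-limit of elements of $\mathcal N_{(32k+17)s}$.*

### 3.2 Parametric cases

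The parametric statements do not follow by applying Section 3.1 in dimension $m+d$, because no factor may move $y$. We instead take the tubes to be narrow in the parameter directions too. Across one tube, the dependence on $y$ is then a near-identity correction.

**Theorem 3.4.** *Let $d\ge3$ and $m\ge0$.*

*(a) Every $F\in\mathrm{Diff}_+^{\infty,m,d}$ coincides, on any given compact set, with a composition of $O(d^2(m+d))$ single-coordinate transforms.*

*(b) Every $F\in\mathrm{Diff}_{c,0}^{m,d}$ is a composition of $O(d^2(m+d))$ compactly supported single-coordinate transforms.*

**Theorem 3.5.** *Let $k,m\ge0$.*

*(a) For $d\ge3$, there is $L=O((k+1)d^2(m+d))$ such that $\mathcal N_L$ is $C^k$-universal for $\mathrm{Diff}_+^{k,m,d}$.*

*(b) For $d=2$, Theorem 3.3(b) holds for every $F\in\mathrm{Diff}_+^{k,m,2}$.*

These are proved in Appendices A.4 and C. Theorems 3.1 and 3.3 are the cases $m=0$.

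## 4 Lower bounds on the depth

The lower bounds hold for a larger class of networks,
$$g=g_L\circ W_L\circ\cdots\circ g_1\circ W_1.\tag{2}$$
Here the $W_i$ are arbitrary invertible affine maps. Each $g_i$ is an affine coupling layer that may change several coordinates, with arbitrary $C^k$ functions $\sigma,t$ of the unchanged ones. We take $m=0$; the bounds carry over to $m>0$ by fixing $y$.

**Theorem 4.1.** *Let $k\ge1$ and $L<(k+1)/4$. Then some $f\in\mathrm{Diff}_{c,0}^{0,d}$ is not a $C^k$-limit of networks (2) on any neighbourhood of the origin.*

*Proof.* Put $q=\binom{k+d}{k+1}$. The space of $k$-jets at $0$ of maps $\mathbb R^d\to\mathbb R^d$ has dimension $d\binom{k+d}{k}=(k+1)q$.

Fix the set of coordinates changed by each layer. The $k$-jet of $g$ at $0$ is a polynomial in the entries of the $W_i$ and in the Taylor coefficients, up to order $k$, of $\exp(\sigma)$ and $t$ at the point entering each layer. A layer changing $a$ coordinates contributes
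$$2a\binom{k+d-a}{k}\le2\sum_{j=1}^d\binom{k+d-j}{k}=2q$$
coefficients. An affine map contributes $d(d+1)\le2q$.

Since $4Lq<(k+1)q$, the components of the jet are algebraically dependent. There are finitely many choices of changed coordinates, so all attainable jets lie in a proper algebraic subset. This subset is closed and nowhere dense.

Choose a polynomial map $P$ with small coefficients such that the jet of $\mathrm{id}+P$ lies outside it. Take $f=\mathrm{id}+\chi P$, where $\chi$ is a fixed cutoff equal to $1$ near $0$. ∎

Thus, for fixed $m$ and $d\ge3$, the least universal depth has order exactly $k$ as $k\to\infty$.

**Theorem 4.2.** *Let $d=2$ and $k=0$. For every $n\ge1$ there is $f\in\mathrm{Diff}_{c,0}^{0,2}$ such that any network (2) with $|g-f|<1/4$ on the closed disc of radius $2$ has $L\ge(2n-1)/3$.*

*Proof.* Identify $\mathbb R^2$ with $\mathbb C$. Let $f(w)=we^{2\pi in\beta(|w|)}$, where $\beta$ is smooth, equals $1$ on $[0,1]$ and vanishes on $[2,\infty)$.

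For a homeomorphism $h$, let $\omega(h)$ be the net change in the argument of $h(s)-h(0)$ as $s$ runs through $[1,2]$. Then $\omega(\mathrm{id})=0$ and $\omega(f)=-2\pi n$. The vector $g(s)-g(0)$ is within $1/2$ of $f(s)$, and $|f(s)|\ge1$. Hence $|\omega(g)|\ge2\pi n-\pi$.

A coupling layer fixes one coordinate and is increasing in the other. It therefore never turns the difference of two distinct points into a negative multiple of that difference, so it changes $\omega$ by at most $2\pi$.

An invertible affine map acts monotonically on directions and preserves antipodal pairs, so it increases $|\omega|$ by at most $\pi$. Altogether $|\omega(g)|\le3\pi L$. ∎

The same proof shows that Theorem 3.1 fails for $d=2$.

## 5 Conclusion

Affine coupling flows are $C^k$-universal without padding in every dimension $d\ge2$, with or without parameters. A single depth works for all targets exactly when $d\ge3$, and its optimal order in $k$ is linear. Our results concern depth only: the size and conditioning of the functions $\sigma,t$ still depend on the target and the accuracy. We do not know the optimal dependence on $d$ and $m$.

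## References

[1] J. Lyu, Z. Chen, C. Feng, W. Cun, S. Zhu, Y. Geng, Z. Xu, Y. Chen. Universality of parametric coupling flows over parametric diffeomorphisms. arXiv:2202.02906, 2022.

[2] L. Dinh, J. Sohl-Dickstein, S. Bengio. Density estimation using Real NVP. ICLR, 2017.

[3] T. Teshima, I. Ishikawa, K. Tojo, K. Oono, M. Ikeda, M. Sugiyama. Coupling-based invertible neural networks are universal diffeomorphism approximators. NeurIPS, 2020.

[4] I. Ishikawa, T. Teshima, K. Tojo, K. Oono, M. Ikeda, M. Sugiyama. Universal approximation property of invertible neural networks. J. Mach. Learn. Res. 24, 2023.

[5] G. Hwang. Minimum width for deep, narrow MLP: a diffeomorphism approach. arXiv:2308.15873, 2023.

[6] F. Koehler, V. Mehta, A. Risteski. Representational aspects of depth and conditioning in normalizing flows. ICML, 2021.

[7] F. Draxler, S. Wahl, C. Schnörr, U. Köthe. On the universality of volume-preserving and coupling-based normalizing flows. ICML, 2024.

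[8] E. Andersén, L. Lempert. On the group of holomorphic automorphisms of $\mathbb C^n$. Invent. Math. 110, 1992.

[9] H. G. Eggleston. A property of plane homeomorphisms. Fund. Math. 42, 1955.

[10] L. N. Vaserstein. Reduction of a matrix depending on parameters to a diagonal form by addition operations. Proc. Amer. Math. Soc. 103, 1988.

[11] M. Abdelgalil, T. T. Georgiou. A Ballantine-type factorization of diffeomorphisms. arXiv:2609.06180, 2026.

[12] D. Burago, S. Ivanov, L. Polterovich. Conjugation-invariant norms on groups of geometric origin. Adv. Stud. Pure Math. 52, 2008.

[13] P. A. Ostrand. Dimension of metric spaces and Hilbert's problem 13. Bull. Amer. Math. Soc. 71, 1965.

[14] J. W. Alexander. A lemma on systems of knotted curves. Proc. Natl. Acad. Sci. USA 9, 1923.

[15] R. K. Dennis, L. N. Vaserstein. On a question of M. Newman on the number of commutators. J. Algebra 118, 1988.

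[16] J.-M. Gambaudo, É. Ghys. Commutators and diffeomorphisms of surfaces. Ergodic Theory Dynam. Systems 24, 2004.

[17] M. W. Hirsch. *Differential Topology*. Springer, 1976.

[18] J. Milnor. On manifolds homeomorphic to the 7-sphere. Ann. of Math. 64, 1956.

## A Proofs for Theorems 3.1 and 3.4

A *sweep* is a composition of $2d-1$ single-coordinate transforms in directions $1,\dots,d-1,d,d-1,\dots,1$. Identity factors are allowed. The inverse of a sweep is a sweep, and so is every triangular linear map with positive diagonal.

For a smooth parametric map $u$ defined near a compact set $K$, let $\ell(u;K)\le\infty$ be the least number of sweeps whose composition equals $u$ near $K$. Then
$$\ell(v\circ u;K)\le\ell(v;u(K))+\ell(u;K),\qquad \ell(u^{-1};u(K))=\ell(u;K).$$

We repeatedly use two observations.

- **(P1)** Suppose each of finitely many maps $g_l$ is a product of $q$ sweeps, with all factors supported in a set $B_l$. If the $B_l$ are disjoint, then $\prod_lg_l$ is a product of $q$ sweeps. Indeed, we may merge the factors in corresponding positions.
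- **(P2)** If two diffeomorphisms $F$ and $G$ agree on the support of a diffeomorphism $P$, then $FPF^{-1}=GPG^{-1}$.

### A.1 Elementary factorizations

The first two lemmas are versions of the standard isotopy extension and disc theorems [17, Chapter 8].

**Lemma A.1.** *Let $\Omega$ be open in a Euclidean space, and let $V$ be a smooth subbundle of $T\Omega$. Let $u_s:M\to\Omega$, $0\le s\le1$, be a smooth family of embeddings of a compact manifold, possibly with boundary, such that $\partial_su_s\in V$. Then $u_s=\tau_s\circ u_0$, where $\tau_s$ is the flow of a compactly supported time-dependent vector field on $\Omega$ with values in $V$.*

*Proof.* The velocity is a smooth vector-valued function on the compact embedded track $\{(s,u_s(p))\}$. Extend it to $[0,1]\times\Omega$ with compact support, and project it orthogonally onto $V$. ∎

The lemma also applies to a smooth family of maps defined near a compact set $K\subset\mathbb R^{m+d}$, provided each map is injective on $K$ and has invertible derivative there. By compactness, these maps embed a common compact neighbourhood of $K$.

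If $V$ is the $x_i$-direction, then $\tau_1$ is a single-coordinate transform. Taking $u_s=(1-s)\mathrm{id}+s\tau$ shows that any single-coordinate transform $\tau$ agrees near $K$ with a compactly supported one. So the factors in the definition of $\ell$ may always be taken compactly supported.

**Lemma A.2.** *Let $u(y,x)=(y,u_y(x))$ be smooth near a closed box $B$, injective on $B$, and satisfy $\det Du_y>0$ there. Then $u$ agrees near $B$ with an element of $\mathrm{Diff}_{c,0}^{m,d}$.*

*Proof.* We may assume that $B$ is centred at $0$. The family $u_{sy}(x)$ joins $u_0(x)$ to $u_y(x)$. The family
$$s\,u_0(0)+\frac{u_0(sx)-u_0(0)}s$$
joins $Du_0(0)x$ to $u_0(x)$. A path in $GL_d^+$ joins the identity to $Du_0(0)$. Apply Lemma A.1 to these three families, with $V$ spanned by the $x$-directions. ∎

The next lemma is a local form of the near-identity factorization in [1, 3]. Matrix norms are operator norms.

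**Lemma A.3.** *Let $u(y,x)=(y,u_y(x))$ be smooth near a compact set $K$, with $\|Du_y-I\|<1$ on $K$. Suppose that every slice $\{x:(y,x)\in K\}$ is convex, or that $u$ fixes $K$ pointwise. Then $\ell(u;K)\le1$.*

*If $u$ is globally defined and compactly supported, and the inequality holds everywhere, then $u$ is a sweep whose factors are supported in $\operatorname{supp}u$.*

*Proof.* Let $E$ be a diagonal $d\times d$ matrix with entries in $[0,1]$. Under either hypothesis, the map
$$(y,x)\mapsto\bigl(y,\;x+E(u_y(x)-x)\bigr)$$
is injective on $K$ and has invertible derivative there. Raise the entries of $E$ from $0$ to $1$ one at a time, and apply Lemma A.1 each time.

In the global case these maps are diffeomorphisms supported in $\operatorname{supp}u$. The quotients of consecutive stages are the required factors. ∎

In particular, subdividing an isotopy shows that every element of $\mathrm{Diff}_{c,0}^{m,d}$ is a finite product of sweeps.

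From now on, $J$ denotes a finite union of disjoint compact intervals.

**Lemma A.4.** *For $n\ge2$, every smooth path $B:J\to GL_n^+$ is a uniform limit of products $U_1LR_\theta U_2$ of smooth paths. Here $U_1,U_2$ are upper triangular and $L$ is lower triangular, all with positive diagonal. The factor $R_\theta$ rotates the last two coordinates by an angle $\theta(t)$.*

*Proof.* For $n=2$, use the QR factorization.

Let $n\ge3$. The part $v(t)\in\mathbb R^{n-1}$ of the first column below the diagonal traces a null set. After adding an arbitrarily small constant, we may assume that it never vanishes. Adding a smooth combination of the other rows to the first row then makes the upper left entry equal to $1$. Thus
$$B=E\begin{pmatrix}1&0\\v&I\end{pmatrix}\begin{pmatrix}1&w\\0&S\end{pmatrix},$$
with $E$ upper unitriangular and $S\in GL_{n-1}^+$.

By induction, approximate $S$ by $U_1'L'R_\theta'U_2'$. The resulting approximation of $B$ is
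$$\left[E\begin{pmatrix}1&0\\0&U_1'\end{pmatrix}\right]\begin{pmatrix}1&0\\(U_1')^{-1}v&L'\end{pmatrix}\begin{pmatrix}1&0\\0&R_\theta'\end{pmatrix}\begin{pmatrix}1&w\\0&U_2'\end{pmatrix}.\qquad∎$$

Apply this to a constant path and evaluate at one point. A planar rotation is a product of four rotations of angle at most $\pi/4$ in absolute value. Lemma A.3 handles these rotations and the approximation error. Therefore
$$\ell(A;K)=O(1)\qquad\text{for every }A\in GL_d^+\text{ and every compact }K.\tag{3}$$

### A.2 From segments to compact sets

**Coloured grids.** The *grid of mesh $\delta$* in $\mathbb R^n$ has colours $c=0,\dots,n$. Its closed cubes of colour $c$ have side $\delta\bigl(1-\frac1{2(n+1)}\bigr)$ and centres in
$$\delta\Bigl(\mathbb Z^n+\frac c{n+1}(1,\dots,1)\Bigr).$$
Cubes of one colour are disjoint, and their projections to any axis are equal or disjoint.

The interiors of all the cubes cover $\mathbb R^n$. Indeed, the closed gaps of different colours on an axis are disjoint, so each of the $n$ coordinates of a point excludes at most one colour. Hence there is a smooth partition of unity, indexed by the colours, subordinate to the corresponding unions of open cubes.

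**Lemma A.5.** *Let $D_1,\dots,D_r$ be cubes of one colour in a grid in $\mathbb R^d$. Let $f$ be a smooth diffeomorphism of $\mathbb R^d$ with $\ell(f^{-1};D_l)\le q$ for all $l$. Let $\sigma$ be a sweep whose factors are time-one maps of axis-parallel vector fields supported in $\bigcup_lf^{-1}(\operatorname{int}D_l)$. Then $f\sigma f^{-1}$ is a product of $2q+3$ sweeps.*

*Proof.* Choose a product $g_l$ of $q$ sweeps, with compactly supported factors, that equals $f^{-1}$ on $D_l$. Let $B$ be a ball containing all these supports and all the sets $D_l$ and $f^{-1}(D_l)$.

Let $T_l$ be translation by $\lambda$ times the centre of $D_l$. Take $\lambda>0$ so large that the balls $T_l(B)$ are disjoint. On each axis, these translations preserve the order of the projected intervals and enlarge the gaps. So there is a coordinatewise increasing diffeomorphism $E$ with $E=T_l$ on $D_l$. It is a sweep. By (P1),
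$$G=\Bigl(\prod_lT_lg_lT_l^{-1}\Bigr)\circ E$$
is a product of $q+1$ sweeps. It satisfies $G\circ f=T_l$ on $f^{-1}(D_l)$.

Write $\sigma=\prod_l\sigma_l$ by restricting the vector fields to the sets $f^{-1}(D_l)$. By (P2),
$$(Gf)\,\sigma\,(Gf)^{-1}=\prod_lT_l\sigma_lT_l^{-1}.$$
The right side is one sweep by (P1). Conjugating by $G^{-1}$ proves the claim. ∎

**Proposition A.6.** *Let $F\in\mathrm{Diff}_+^{\infty,m,d}$ be the identity outside a slab $|x_d|\le R_0$. Suppose that $\ell(f_y;\Gamma)\le M$ for every $y$ and every finite union $\Gamma\subset\mathbb R^d$ of disjoint compact segments parallel to the $x_d$-axis. Then, for every compact $K$,*
$$\ell(F;K)=O\bigl((m+d)(M+d)\bigr).$$

*Proof.* Write $x=(x',t)$ and $n=m+d-1$. Choose $R>R_0$ with $K\subset(-R,R)^{m+d}$. Put
$$Z=[-R-1,R+1]^n\times[-5R,5R],$$
and let $K'\subset\mathbb R^d$ be a closed ball containing the $x$-projection of $F(Z)$. All parameters $y$ below lie in $[-R-1,R+1]^m$.

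*Choice of scales.* On a small cube, $f_y^{-1}$ is the composition of its derivative at the centre with a map satisfying Lemma A.3. By (3) and compactness, there is $\rho>0$ such that
$$\ell(f_y^{-1};D)=O(1)$$
for all these $y$ and all cubes $D$ of side at most $\rho$ that meet $K'$.

Take the grid of mesh $\rho$ in $\mathbb R^d$, with partition of unity $\psi_0,\dots,\psi_d$. Let $\Omega_e$ be the union of the interiors of its cubes of colour $e$ that meet $K'$. Choose $\eta>0$ such that each $\Omega_e$ contains the $\eta$-neighbourhood of $K'\cap\operatorname{supp}\psi_e$.

Now choose $\delta\in(0,1)$ with the following properties:

- (i) Points of $Z$ at distance at most $\delta\sqrt d$ have $F$-images at distance less than $\eta$.
- (ii) $\|D(f_y\circ f_{\tilde y}^{-1})-I\|<1$ on $K'$ whenever $|y-\tilde y|_\infty\le\delta$.

Take the grid of mesh $\delta$ in the space $\mathbb R^n$ of variables $(y,x')$, and retain only the cubes meeting $[-R,R]^n$. Fix a colour $c$. Its retained cubes are the products $Y_l\times(a_j+Q)$, where the $Y_l\subset\mathbb R^m$ are disjoint cubes and $Q\subset\mathbb R^{d-1}$ is a cube centred at $0$. Set
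$$N=\bigcup_j(a_j+Q)\times[-4R,4R],\qquad N_c=\Bigl(\bigcup_lY_l\Bigr)\times N.$$

*Step 1: for fixed $y$ and $f=f_y$, we have $\ell(f;N)\le M+O(d)$.*

Let $\Gamma=\bigcup_j\{a_j\}\times[-4R,4R]$. By hypothesis, a product $h$ of at most $M$ sweeps equals $f$ on an open set $U\supset\Gamma$. Choose $\Lambda>0$ so large that
$$\bigcup_j(a_j+\exp(-\Lambda)Q)\times[-4R,4R]\subset U.$$

Let $\mu$ be a cutoff equal to $1$ on $Q\times[-4R,4R]$ and supported in $(-\delta/2,\delta/2)^{d-1}\times(-5R,5R)$. For $0\le e\le d$ and $1\le i<d$, define
$$X_{e,i}=-\Lambda\sum_j\psi_e\bigl(f(a_j,t)\bigr)\,\mu(x'-a_j,t)\,(x_i-a_{j,i})\,\partial_{x_i}.$$
Let $\sigma_e$ be the composition of the time-one maps of $X_{e,1},\dots,X_{e,d-1}$. It is a sweep, and on $N$ it acts by
$$(a_j+v,t)\longmapsto\bigl(a_j+\exp[-\Lambda\psi_e(f(a_j,t))]\,v,\;t\bigr).$$
Since $\sum_e\psi_e=1$, the map $\sigma=\sigma_d\cdots\sigma_0$ sends $N$ into $U$.

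By (i), the support of $X_{e,i}$ lies in $f^{-1}(\Omega_e)$, whatever the value of $\Lambda$. Lemma A.5 therefore expresses each $f\sigma_ef^{-1}$ as $O(1)$ sweeps. Near $N$ we have
$$f=(f\sigma f^{-1})^{-1}\circ h\circ\sigma,$$
which proves the claim.

*Step 2: $\ell(F;N_c)\le M+O(d)$.*

For $m=0$ this is Step 1. Otherwise, apply Step 1 at the centre $y_l$ of each $Y_l$, using the same number of sweeps for every $l$. Choose disjointly supported cutoffs $\omega_l(y)\in[0,1]$ that equal $1$ near $Y_l$.

If $\tau_l$ are the factors in one position of these factorizations, combine them into
$$(y,x)\longmapsto\Bigl(y,\;x+\sum_l\omega_l(y)(\tau_l(x)-x)\Bigr).$$
This is a single-coordinate transform, because a convex combination of increasing diffeomorphisms of $\mathbb R$ is again one.

The resulting product equals $(y,f_{y_l}(x))$ near $Y_l\times N$. It remains to apply $f_y\circ f_{y_l}^{-1}$ on $Y_l\times K'$. By (ii) and Lemma A.3, applied to $\bigcup_lY_l\times K'$, one further sweep does this for all $l$.

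*Step 3: recovering $F$ on $K$.*

Let $\chi_0,\dots,\chi_n$ be the partition of unity of the $\delta$-grid, set to zero on the discarded cubes. Let $\kappa$ be a cutoff equal to $1$ on $[-3R,3R]$ and supported in $(-4R,4R)$. Let $P_c$ be the time-one map of
$$2R\,\chi_c(y,x')\,\kappa(t)\,\partial_t.$$
It is a single-coordinate transform supported in $N_c$.

These vector fields commute. Hence the inverse of $P=P_n\cdots P_0$ acts on $(-R,R)^{m+d}$ by $t\mapsto t-2R$, and moves this cube into the region where $F$ is the identity. So, near $K$,
$$F=FPF^{-1}P^{-1}=(FP_nF^{-1})\cdots(FP_0F^{-1})\,P^{-1}.$$
By Step 2 and (P2), each of the $m+d$ conjugates is a product of $O(M+d)$ sweeps. ∎

### A.3 Straightening arcs

In this subsection $m=0$ and $d\ge3$. Let $A=\{0\}\times J\subset\mathbb R^{d-1}\times\mathbb R$. A *framed arc system* is a smooth map $u$ defined near $A$, injective on $A$, with $\det Du>0$. Its *core* is $\gamma(t)=u(0,t)$.

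We call a system of arcs *projectable* if some linear surjection $\mathbb R^d\to\mathbb R^{d-1}$ restricts to a smooth embedding on it.

**Lemma A.7.** *If a framed arc system $u$ has a projectable core, then $\ell(u;A)=O(1)$.*

*Proof.* *Position.* After a rotation, which is allowed by (3), we have $\gamma(t)=(c(t),z(t))$ with $c:J\to\mathbb R^{d-1}$ an embedding. Extend $c$ smoothly to $\mathbb R$, and choose a smooth $\zeta$ with $\zeta(c(t))=z(t)-t$ on $J$. The two sweeps
$$(x',t)\mapsto(x'+c(t),t),\qquad(x',t)\mapsto(x',t+\zeta(x'))$$
together send $(0,t)$ to $\gamma(t)$. We may therefore assume that $u$ fixes $A$ pointwise. Then
$$Du(0,t)=\begin{pmatrix}B(t)&0\\\xi(t)&1\end{pmatrix},\qquad B(t)\in GL_{d-1}^+.$$
Call $B$ the *normal part* of $u$. Normal parts multiply under composition.

*Reduction to the normal part.* Precomposing with $(x',t)\mapsto(x',t-\xi(t)x')$ removes $\xi$. Near $A$ this map is one single-coordinate transform, by Lemma A.1 applied with $s\xi$ in place of $\xi$. If $\|B-I\|<1$, Lemma A.3 now finishes the proof.

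It thus suffices to approximate $B$ uniformly by normal parts of maps that fix $A$ pointwise and have $\ell=O(1)$. We use Lemma A.4. A triangular path $U(t)$, extended to $\mathbb R$ with positive diagonal, is the normal part of the sweep $(x',t)\mapsto(U(t)x',t)$. Only $R_{\theta(t)}$ remains.

*Twisting.* Put $w=x_{d-2}+ix_{d-1}$ and leave $x_1,\dots,x_{d-3}$ unchanged. Let $a:\mathbb R\to\mathbb R$ be smooth with $a'>0$. The spiral $p(t)=e^{(1+i)a(t)}$ is embedded. Choose a smooth $\nu:\mathbb C\to\mathbb R$ such that, for $t\in J$,
$$\nu(p(t))=t,\qquad\nabla\nu(p(t))\parallel p'(t).$$
Such a function is obtained by extending $t$ constantly along short normal segments and cutting off. Apply in turn
$$(w,t)\mapsto(w+p(t),t),\qquad (w,t)\mapsto(w,t-2\nu(w)),$$
$$(w,t)\mapsto(w-p(-t),t),\qquad (w,t)\mapsto(\bar w,-t).$$
The first three maps are sweeps and the last is a rotation. Their composition fixes $A$ pointwise.

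The first three maps send a normal vector $v$ to a vector with $w$-component $v-2\,d\nu(v)\,p'(t)$. This is the orthogonal reflection that reverses $p'(t)$. Since $\arg p'=a+\pi/4$, it equals $-e^{2i(a+\pi/4)}\bar v$. The normal part of the whole composition is therefore rotation by $\pi/2-2a(t)$.

Extend $\theta$ to $\mathbb R$ with compact support. Carry out the construction for $a_1=\lambda t$ and $a_2=\lambda t+\theta(t)/2$, with $\lambda$ large. The first composition times the inverse of the second has normal part $R_\theta$. ∎

Let $\Gamma$ be a union of segments as in Proposition A.6. It is the image of some $A$ under a map $u_0$ that is a translation near each component. It is projectable, since its secant and tangent directions lie in finitely many planes. By Lemma A.7, every smooth orientation-preserving diffeomorphism $f$ satisfies
$$\ell(f;\Gamma)\le\ell(f\circ u_0;A)+O(1).\tag{4}$$

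The next lemma is needed only for $d=3$.

**Lemma A.8.** *Let $f$ be a smooth diffeomorphism of $\mathbb R^3$ that preserves one coordinate and is the identity wherever a second coordinate has sufficiently large absolute value. Then $\ell(f;K)=O(1)$ for every compact $K$. In particular, this holds for $\varphi\times\mathrm{id}$ when $\varphi$ is a compactly supported diffeomorphism of a coordinate plane.*

*Proof.* After conjugating by a rotation, the two coordinates are $x_1$ and $x_3$. For any $\Gamma$ as above, $f(\Gamma)$ lies in finitely many planes $x_1=\text{const}$. For large $\lambda$, the map $x\mapsto(x_2+\lambda x_1,x_3)$ sends the parts in different planes to disjoint sets, and so embeds $f(\Gamma)$.

Lemma A.7 and (4) give $\ell(f;\Gamma)=O(1)$. Now apply Proposition A.6. ∎

**Lemma A.9.** *For $d\ge3$, every framed arc system satisfies $\ell(u;A)=O(1)$.*

*Proof.* The secant and tangent directions of the core are smooth images of manifolds of dimension at most $2$. For $d\ge4$ they do not cover $S^{d-1}$. The core is then projectable, and Lemma A.7 applies.

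Let $d=3$. Call a diffeomorphism *short* if it has $\ell=O(1)$ on every compact set. By Lemma A.7, it suffices to make the core projectable using boundedly many short maps. Finitely many disjoint arcs in $\mathbb R^3$ can be joined into one embedded arc. So we may assume that $\gamma(t)=(x_1(t),x_2(t),x_3(t))$ is a single arc.

*Step 1: placing the crossings.* Apply a rotation and a $C^1$-small compactly supported diffeomorphism to put $\gamma$ in general position. Both are short. The projection of $\gamma$ to the $(x_1,x_2)$-plane is now an immersion. Its only multiple points are finitely many transverse double points, none at an endpoint.

At a double point, let $v_+$ and $v_-$ be the projected tangents of the upper and lower branches. They are linearly independent. A compactly supported planar diffeomorphism can move finitely many points to prescribed distinct positions, with prescribed derivatives of positive determinant. Use one to move every double point to the line $x_1=0$, with
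$$dx_1(v_+)<0<dx_1(v_-).$$
Perturb it away from the double points so that the curve is transverse to this line and has its endpoints off the line. By Lemma A.8, the corresponding map of $\mathbb R^3$ is short. Now $x_1(t)$ has only simple zeros.

*Step 2: winding around an axis.* We construct a smooth function $z(t)$ with
$$x_1z'-zx_1'>0.\tag{5}$$
Near each zero of $x_1$, take $z=-x_1'$. Away from the zeros, (5) says that $(z/x_1)'>0$. The function $-x_1'/x_1$ tends to $-\infty$ just after a zero and to $+\infty$ just before one, and it has positive derivative near the zeros. We can therefore extend it across each remaining interval with positive derivative. This defines $z$.

At a double point, $z>0$ on the upper branch and $z<0$ on the lower branch. Linear interpolation from $x_3(t)$ to $z(t)$ thus keeps the arc embedded. By Lemma A.1, one single-coordinate transform replaces $x_3(t)$ by $z(t)$.

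Write $x_1+ix_3=re^{i\theta}$. By (5), we have $r>0$ and $\theta'>0$ along the arc. It can now be parametrized as
$$\gamma(\theta)=\bigl(r(\theta)e^{i\theta},h(\theta)\bigr),\qquad\alpha\le\theta\le\beta,$$
where $h$ is the $x_2$-coordinate.

*Step 3: sliding the arc along itself.* Put $T=\beta-\alpha+1$. Extend $r>0$ and $h$ smoothly to $[\alpha,\beta+T]$, with $r'>0$ on $[\alpha+T,\beta+T]$.

We can arrange that the extended arc is embedded. Add $\omega(\theta)v$ to $(r,h)$, where $\omega$ is smooth, vanishes for $\theta\le\beta$, and is strictly increasing afterwards. A self-intersection would involve parameters $\theta$ and $\theta+2\pi j>\beta$, with $j\ge1$. This confines $v$ to finitely many smooth curves in $\mathbb R^2$. Choose a small $v$ outside them.

For $0\le s\le1$, put
$$\gamma_s(\theta)=\bigl(r(\theta+sT)e^{i\theta},\,h(\theta+sT)\bigr),\qquad\alpha\le\theta\le\beta.$$
Each $\gamma_s$ is a rotated subarc of the extension, so it is embedded. The arc $\gamma_1$ is projectable, because its radius is strictly increasing.

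The velocity $\partial_s\gamma_s$ is tangent to the half-planes $\theta=\text{const}$. Lemma A.1 gives an isotopy $\Psi_s$, compactly supported in $\{r>0\}$, that preserves these half-planes and satisfies $\Psi_1\circ\gamma=\gamma_1$.

*Step 4: $\Psi_1$ is short.* Choose a smooth function $\lambda$ from the circle to $[0,1]$ that equals $0$ near $\theta=\pi$ and $1$ near $\theta=0$. Set
$$\Psi'(p)=\Psi_{\lambda(\theta(p))}(p),\qquad\Psi''=\Psi_1\circ(\Psi')^{-1}.$$
Both are diffeomorphisms preserving $\theta$. Each has compact support lying over the interior of a closed annular sector of angle less than $2\pi$.

By Lemma A.2, the polar parametrization of such a sector by a rectangle extends to a compactly supported planar diffeomorphism $\varphi$. The corresponding map $\Psi'$ or $\Psi''$ therefore has the form
$$(\varphi\times\mathrm{id})\circ\Xi\circ(\varphi\times\mathrm{id})^{-1},$$
where $\Xi$ is compactly supported and preserves a Cartesian coordinate. All three factors are short by Lemma A.8. Hence $\Psi_1=\Psi''\Psi'$ is short. ∎

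### A.4 Proof of Theorem 3.4

*(a)* By Lemma A.2, we may assume that $F$ is compactly supported. By Lemma A.9 and (4), Proposition A.6 applies with $M=O(1)$. Hence $\ell(F;K)=O(d(m+d))$. Each sweep has $2d-1$ factors, which gives the stated bound.

*(b)* Let $B$ be a box whose interior contains the support of an isotopy from $F$ to the identity. Sample this isotopy as $F_0=F,F_1,\dots,F_r=\mathrm{id}$. If the sampling is fine enough, Lemma A.3 makes each $F_jF_{j-1}^{-1}$ a sweep with factors supported in $B$.

Choose a vector $v$ along the $x_1$-axis such that the boxes $B+jv$ are disjoint. Let $T$ be a compactly supported single-coordinate transform that equals translation by $v$ on these boxes for $0\le j\le r$. Put $\Phi=\prod_{j=0}^rT^jF_jT^{-j}$. Comparing the actions on each box gives
$$\Phi T\Phi^{-1}T^{-1}=F\circ S,\qquad S=\prod_{j=1}^rT^j(F_jF_{j-1}^{-1})T^{-j}.$$
By (P1), $S$ is one sweep with compactly supported factors.

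By the proof of (a), some product $G$ of $O(d(m+d))$ sweeps with compactly supported factors equals $\Phi$ on $\operatorname{supp}T$. By (P2),
$$F=GTG^{-1}T^{-1}S^{-1}.\qquad∎$$

## B Proof for Theorem 3.2

In this appendix, $x\in\mathbb R$ denotes the coordinate changed by the transform. Let $z$ be one of the other $d-1$ non-parameter coordinates, and let $p$ collect all remaining variables, including the parameters.

Write $T_s$ for the translation $x\mapsto x+s$. A *shift* is a map $x\mapsto x+s(z)$ with $s$ smooth; it is one layer. A *$z$-free map* is a single-coordinate transform of the form $x\mapsto\varphi(p,x)$.

**Lemma B.1.** *Every $z$-free map belongs to $\overline{\mathcal N}_3$.*

*Proof.* Suppress $p$ and put $\psi=\varphi^{-1}$. For $\epsilon>0$, apply the three layers
$$z_1=\epsilon z+\varphi(x)-x,\qquad x_1=x+z_1,\qquad z_2=\frac{z_1-x_1+\psi(x_1)}{\epsilon\,\psi'(x_1)}.$$
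Then $x_1=\varphi(x)+\epsilon z$ and $z_1-x_1=-x=-\psi(\varphi(x))$. Consequently,
$$z_2=z\,\frac{\int_0^1\psi'(\varphi(x)+s\epsilon z)\,ds}{\psi'(\varphi(x)+\epsilon z)}.$$
Both outputs extend smoothly to $\epsilon=0$, where they equal $(\varphi(x),z)$. ∎

Let $\mathcal W_n$ be the set of compositions $S_n\varphi_nS_{n-1}\cdots\varphi_1S_0$ of shifts $S_i$ and $z$-free maps $\varphi_i$. It is closed under inversion. Adjacent shifts merge, so
$$\mathcal W_n\circ\mathcal W_{n'}\subseteq\mathcal W_{n+n'},\qquad\mathcal W_n\subseteq\overline{\mathcal N}_{4n+1}.\tag{6}$$

The next lemma lets $z$ select among finitely many $z$-free maps.

**Lemma B.2.** *Let $\varphi_j$ be finitely many $z$-free maps, and let $J_j$ be disjoint compact intervals. For any compact set $C$ in $(p,x)$-space, some element of $\mathcal W_1$ equals $\varphi_j$ whenever $z\in J_j$ and $(p,x)\in C$.*

*Proof.* By Lemma A.1, we may assume that the $\varphi_j$ are supported in a common ball of $(p,x)$-space that contains $C$. For large $\lambda$, its translates by $T_{\lambda j}$ are disjoint. Put
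$$\varphi=\prod_jT_{\lambda j}\,\varphi_j\,T_{-\lambda j}.$$
Let $S$ be a shift equal to $T_{\lambda j}$ for $z\in J_j$. Then $S^{-1}\varphi S$ has the required property. ∎

Now let $\tau$ be a compactly supported single-coordinate transform. Write $\tau_b$ for the $z$-free map obtained by setting $z=b$.

**Lemma B.3.** *There are constants $C_1,\dots,C_k$ and $z$-free maps $\Phi_{b,1},\dots,\Phi_{b,k}$, smooth in $b$, with the following property. Put*
$$H_r=\Phi_{b,r}^{-1}\circ T_{\eta^r}\circ\Phi_{b,r}\circ T_{-C_r\eta^r},\qquad G_{b,\eta}=H_k\circ\cdots\circ H_1\circ\tau_b.$$
*Then $G_{b,\eta}-\tau_{b+\eta}$ is $\eta^{k+1}$ times a smooth function of $(b,\eta,p,x)$.*

*Proof.* We construct $G^{(r)}=H_r\cdots H_1\tau_b$ by induction, with two properties:

- It differs from $\tau_{b+\eta}$ by a smooth multiple of $\eta^{r+1}$.
- For $|\eta|\le1$, it is the identity outside a fixed compact set of $(b,p,x)$.

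Both hold for $r=0$. Given $G^{(r-1)}$, the $x$-component of $\tau_{b+\eta}\circ(G^{(r-1)})^{-1}$ is
$$x+\eta^rv(b,p,x)\pmod{\eta^{r+1}},$$
with $v$ smooth and compactly supported. Choose $C_r>\sup|v|$ and set
$$\Phi_{b,r}(p,x)=\int_0^x\frac{d\xi}{v(b,p,\xi)+C_r}.$$
This is an increasing diffeomorphism in $x$, and $\Phi_{b,r}^{-1}T_s\Phi_{b,r}$ is the time-$s$ flow of $(v+C_r)\partial_x$.

Therefore $H_r$ has $x$-component $x+\eta^rv$ modulo $\eta^{2r}$, and $2r\ge r+1$. For $|\eta|\le1$, it is the identity at distance greater than $C_r$ from $\operatorname{supp}v$. Both properties follow for $G^{(r)}$. ∎

**Proof of Theorem 3.2.** Fix a compact set $K$. By Lemma A.1, we may assume that $\tau$ is compactly supported. Choose $R$ such that $(-R,R)^{m+d}$ contains $K$ and $\operatorname{supp}\tau$. Choose a smooth $\beta$ supported in $(-2/3,2/3)$ with $\sum_{j\in\mathbb Z}\beta(s-j)=1$.

For $0<\delta<1$, consider the integers $j$ with $|j\delta|\le R+1$, and put
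$$J_j=[(j-\tfrac23)\delta,(j+\tfrac23)\delta].$$
Intervals whose indices have the same parity are disjoint. For $c\in\{0,1\}$, let $P_c$ be the shift by $2R\sum_{j\equiv c\ (2)}\beta(z/\delta-j)$. Since $P_1P_0=T_{2R}$ for $|z|<R$, and $\tau$ is the identity for $x<-R$, we have
$$\tau=(\tau P_1\tau^{-1})(\tau P_0\tau^{-1})\,T_{-2R}\qquad\text{on }(-R,R)^{m+d}.\tag{7}$$

Define a smooth map $A_c$ by
$$A_c=G_{j\delta,\,z-j\delta}\circ T_{2R\beta(z/\delta-j)}\circ G_{j\delta,\,z-j\delta}^{-1}\qquad\text{for }z\in J_j,\ j\equiv c\pmod2,$$
and as the identity for all other $z$. Our approximant is $A_1A_0T_{-2R}$.

*Depth.* The word $G_{j\delta,z-j\delta}$ consists of $2k+1$ $z$-free maps and some shifts. Its pattern does not depend on $j$.

Fix $c$. In each position of the word, combine the $z$-free maps for $j\equiv c$ by Lemma B.2. Combine the shifts by extending their functions smoothly from the disjoint intervals. This gives $\widehat G\in\mathcal W_{2k+1}$ that equals $G_{j\delta,z-j\delta}$ for $z\in J_j$, on as large a compact set of $(p,x)$ as we wish.

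Outside these intervals $P_c$ is the identity. So is $\widehat GP_c\widehat G^{-1}$, because $\widehat G$ preserves $z$. Thus $A_c$ agrees on any prescribed compact set with an element of $\mathcal W_{4k+2}$. By (6),
$$A_1A_0T_{-2R}\in\overline{\mathcal N}_{4(8k+4)+1}=\overline{\mathcal N}_{32k+17}.$$

*Error.* For $|z|<R$, write $z=b+\delta s$ with $b=j\delta$ and $s\in[0,1]$. On this slice, $A_0$ and $A_1$ are the two maps
$$G_{b,\delta s}\,T_{2R\beta(s)}\,G_{b,\delta s}^{-1},\qquad G_{b+\delta,\delta(s-1)}\,T_{2R\beta(s-1)}\,G_{b+\delta,\delta(s-1)}^{-1},$$
in an order determined by the parity of $j$. Regard these as smooth functions of independent variables $(b,s,\delta,p,x)$.

By Lemma B.3, each $G$ here has the same Taylor expansion in $\delta$ through order $k$ as $\tau_{b+\delta s}$. Such agreement is preserved by composition and inversion. Replacing each $G$ by $\tau_{b+\delta s}$ turns the approximant into the right side of (7). Hence, on the cube,
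$$A_1A_0T_{-2R}-\tau=\delta^{k+1}E(b,s,\delta,p,x),$$
where $E$ is one of two fixed smooth functions.

The arguments of $E$ stay in a fixed compact set. On each interval $[j\delta,(j+1)\delta]$, the value of $b$ is constant and $\partial_z=\delta^{-1}\partial_s$. The $C^k(K)$-norm of the error is therefore at most $C\delta$, with $C$ independent of $\delta$. Letting $\delta\to0$ completes the proof. ∎

## C Proofs for Theorems 3.3 and 3.5

Let $F\in\mathrm{Diff}_+^{k,m,d}$ and let $K$ be compact. Choose closed boxes $B$ and $B'$ with $K\subset\operatorname{int}B$ and $B\subset\operatorname{int}B'$.

Mollifying the $x$-components of $F$ gives smooth parametric maps $F_\epsilon$ that converge to $F$ in $C^{\max(k,1)}$ on compact sets. For small $\epsilon$, they are injective on $B'$ with positive Jacobian. By Lemma A.2, we may modify them outside $B'$ so that $F_\epsilon\in\mathrm{Diff}_{c,0}^{m,d}$.

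*(a)* Let $d\ge3$. By Theorem 3.4, each $F_\epsilon$ is a composition of $O(d^2(m+d))$ single-coordinate transforms. Theorem 3.2 and (1) give $F_\epsilon\in\overline{\mathcal N}_L$ for some
$$L=O\bigl((k+1)d^2(m+d)\bigr)$$
that is independent of $F$, $K$ and $\epsilon$. Since $F_\epsilon\to F$ in $C^k(K)$ and $K$ is arbitrary, $F\in\overline{\mathcal N}_L$.

*(b)* Let $d=2$. As $\epsilon,\epsilon_0\to0$, the maps $F_{\epsilon_0}^{-1}\circ F_\epsilon$ converge to the identity in $C^1(B)$. Fix $\epsilon_0$ so small that Lemma A.3 applies to them on $B$ for every $\epsilon<\epsilon_0$.

The map $F_{\epsilon_0}$ is a product of some finite number $q$ of sweeps. Every such $F_\epsilon$ then agrees on $B$ with a product of $q+1$ sweeps, that is, with $s=3(q+1)$ single-coordinate transforms. Apply Theorem 3.2 and (1), and let $\epsilon\to0$. ∎
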